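\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\hn}{\widehat{n}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Classes of Complete Simple Games that are Almost Weighted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Group decisions are easiest to describe when they come from weighted voting. Kurz and Tautenhahn asked for which type compositions all complete simple games are weighted. We ask how close the other type compositions come to this property. The answer is governed by the number $k$ of agents who are strictly less desirable than the second-ranked agent. The share of weighted games tends to zero if and only if $k$ tends to infinity. For each large $k$ it is maximal only for $(1,1,k)$, where it is asymptotic to $10/k$. If the share is not $1$, then it is at most an absolute constant smaller than $1$, and the worst game differs from the nearest weighted game on a fraction $\Theta(\sqrt{k/n})$ of the coalitions, where $n$ is the number of agents. The constants depend neither on the number of types nor on their sizes.
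\end{abstract}
\maketitle

\section{\uppercase{Introduction}}

\noindent
A group of $n$ agents that accepts or rejects proposals needs a rule saying which coalitions of supporters suffice. The most familiar rules are the weighted games, which compare the total weight of the supporters with a quota. Under such a rule the agents can be ranked by influence. The rules admitting a ranking are the complete simple games, and not all of them are weighted. The sizes of the classes of equally ranked agents, from the strongest class to the weakest, form the type composition of the game.

Sometimes the type composition alone forces weightedness. For a single class this goes back to \cite{may}. In \cite{kt14} a type composition is called weighted if all its complete simple games are weighted. There it is shown that infinite families like $(1,\star)$ and $(\star,3)$ are weighted, that $(2,4)$ is not, and a full list is conjectured.

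One exceptional game removes a type composition from that list. This could be harmless for two reasons: the exceptions might be rare, or each of them might agree with a weighted game on nearly all coalitions. So we ask: \emph{how close can a non-weighted type composition come to being weighted?} We are not aware of earlier work on this question.

In both senses the answer depends on the number $k$ of agents who are strictly less desirable than the second-ranked agent. The share of weighted games stays away from $0$ exactly when $k$ is bounded, and its largest value for given $k$ is $10/k+O(k^{-2})$. It cannot approach $1$ without being equal to $1$, so May's Theorem has no further extension in which ``all'' is replaced by ``almost all''; see Theorem~\ref{thm_share}. It does have an approximate extension. For every non-weighted type composition, the largest distance of a game from the weighted games has order $\sqrt{k/n}$. If $k\to\infty$ and $k/n\to0$, the best constant in the upper bound is $1/(2\pi)$; see Theorem~\ref{thm_dist}. We neither assume nor prove the conjectured list.

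Counts and bounds for complete and weighted games appear in \cite{kt13} and \cite{fk14b}. They are stated in terms of the numbers of agents and types, and so pool many type compositions. Remoteness from weightedness has been measured by the critical threshold value \cite{fk14a} and by the dimension, see e.g.\ \cite{kurz}. Our distance is the misclassification measure of \cite{eh}, the work closest to Theorem~\ref{thm_dist}. There the bound $O(1/\sqrt{n_{\min}})$, with $n_{\min}$ the smallest class size, is proved for $2$-trade robust games with a bounded number of types. We assume only completeness, allow any number of types, and obtain matching lower bounds for each non-weighted type composition.

\section{\uppercase{Complete simple games}}

\noindent
A simple game on $N=\{1,\dots,n\}$ is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. We assume $n\ge2$. Coalitions of value $1$ are winning and the others are losing. We write $i\sqsupset j$, and call $i$ at least as desirable as $j$, if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The game is complete if $\sqsupset$ is a total preorder, and then we number the agents so that $1\sqsupset2\sqsupset\dots\sqsupset n$. The equivalence classes $N_1,\dots,N_t$ are intervals, and $\hn=(n_1,\dots,n_t)$ with $n_j=|N_j|$ is the type composition.

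For any vector $\hn$ of positive integers, $\mathcal{C}(\hn)$ denotes the set of complete simple games with these class sizes. We call $\hn$ a type composition only if this set is non-empty.

\begin{definition}
The \emph{tail} consists of the agents who are strictly less desirable than agent $2$. The other agents form the \emph{head}. Thus the \emph{tail length} is $k=n-n_1$ if $n_1\ge2$, and $k=n-n_1-n_2$ if $n_1=1$.
\end{definition}

The value of a coalition $S$ depends only on its vector $(|S\cap N_j|)_j$, which lies in $X(\hn)=\prod_j\{0,\dots,n_j\}$. Put $\sigma_j(x)=x_1+\dots+x_j$, and let the size $|x|$ be the sum of all entries. We write $x\preceq y$ if $\sigma_j(x)\le\sigma_j(y)$ for all $j$. This order is generated by the \emph{$j$-shifts} $x\to x+e_j-e_{j+1}$ inside $X(\hn)$, where $e_1,\dots,e_t$ are the unit vectors and $e_{t+1}=0$. A function \emph{separates at $j$} if it takes different values at the two ends of some $j$-shift. We use the parameterization of \cite{cf} in the following form.

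\begin{theorem}\label{thm_cf}
The games in $\mathcal{C}(\hn)$ correspond to the non-constant $\preceq$-monotone functions $X(\hn)\to\{0,1\}$ that separate at every $j<t$.
\end{theorem}

The last condition prevents neighboring classes from merging. Three vectors will suffice to enforce it.

\begin{definition}
Let $I$ be a union of consecutive classes and $c\in\{1,2,3\}$. A \emph{$c$-pattern} on $I$ is the vector of a subset of $I$ containing all agents of $I$ congruent to $c$, and none congruent to $c+1$, modulo $3$.
\end{definition}

There are $c$-patterns of every size between $|I|/3+1$ and $2|I|/3-1$. If $N_j,N_{j+1}\subseteq I$ and the last agent of $N_j$ is congruent to $c$, then every $c$-pattern is the upper end of a $j$-shift.

Next we single out one class $N_i$. As in \cite{kt14}, an \emph{$i\star$ family} is obtained by letting $n_i$ vary while the other class sizes stay fixed. We write vectors as $(a,x,b)$ with $a\in\alpha=X(n_1,\dots,n_{i-1})$ and $b\in\beta=X(n_{i+1},\dots,n_t)$, keeping the original indices of the coordinates. Put
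$$
L=n_i,\qquad r=n-L,\qquad A=|\alpha|,\qquad P=|\alpha||\beta|.
$$
Then $r<P\le2^r$, $t\le1+\log_2P$, and $A\ge2^{i-1}$. There are three cases for the prefix $(n_1,\dots,n_{i-1})$:
\begin{itemize}
\item it is empty or $(1)$, and then $A=i$ and $k\le r$;
\item it is $(2)$ or $(1,1)$, and then $A=i+1$;
\item it is anything else, and then $A\ge i+2$.
\end{itemize}
In the last two cases $N_i$ belongs to the tail. If $N_i$ contains agent $2$, we are in the first case and $\beta$ describes the tail.

The \emph{height function} of $v\in\mathcal{C}(\hn)$ is $f(a,b)=\min\{x\mid v(a,x,b)=1\}$, with value $L+1$ if there is no such $x$. Exchanging an agent of a later class for one of $N_i$ preserves winning, so
\begin{equation}\label{eq_lip}
0\le f(a,b)-f(a,b+e_j)\le1\qquad\text{for }j>i.
\end{equation}
Choosing first the values $f(a,0)$ and then the others in order of $|b|$ gives
\begin{equation}\label{eq_upper}
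|\mathcal{C}(\hn)|\le(L+2)^A\,2^P.
\end{equation}

\begin{definition}
A \emph{profile} is a $\preceq$-monotone function $\phi:\beta\to\mathbb{Z}$ with $\phi(0)=0$ and $\phi(b+e_j)\le\phi(b)+1$. A tuple $(\phi_a)_{a\in\alpha}$ of profiles is \emph{separating} if
\begin{itemize}
\item[(i)] for each $i<j<t$, some $\phi_a$ separates at $j$, and
\item[(ii)] if $i<t$, then $\phi_a(b)=\phi_a(b+e_{i+1})$ for some $a$ and $b$.
\end{itemize}
\end{definition}

Profiles satisfy $0\le\phi(b)\le|b|\le r$ and do not depend on $L$. They play the role of the parameterized candidate vectors in \cite[Section 4.1]{kt14}.

\begin{lemma}\label{lemma_profiles}
\textup{(a)} The height function of a game in $\mathcal{C}(\hn)$ has the form $f(a,b)=H(a)-\phi_a(b)$, where $H(a)=f(a,0)$ and $(\phi_a)$ is separating.

\textup{(b)} Conversely, let $f$ have this form, take values in $\{1,\dots,L\}$, and satisfy $f(a,b)\ge f(a',b)+2$ whenever $a\prec a'$. Then $f$ is the height function of a game in $\mathcal{C}(\hn)$. If $i=t>1$, the values $0$ and $L+1$ may also be allowed.
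\end{lemma}
\begin{proof}
(a) The $\phi_a$ are profiles by monotonicity and (\ref{eq_lip}), and (i) holds since $v$ separates at $j$. If $(a,x,b+e_{i+1})$ loses and $(a,x+1,b)$ wins, then $f(a,b)\le x+1\le f(a,b+e_{i+1})$. This gives (ii).

(b) Let $(a,x,b)$ win if and only if $x\ge f(a,b)$. We check Theorem~\ref{thm_cf}. Shifts with $j\ge i$ preserve winning by the definition of a profile. For $i<j<t$, take $x$ to be the smaller of the two heights provided by (i) to see separation at $j$. For $j=i<t$, take $x=f(a,b)-1$ in (ii). A shift with $j<i$ replaces $a$ by some $a'\succ a$ and lowers $x$ by at most $1$, so it preserves winning. Such a shift with upper end $(a',f(a',b),b)$ has a losing lower end. This last argument only needs $0\le f\le L+1$.
\end{proof}

\section{\uppercase{Measures of (Non-) Weightedness}}

\noindent
A simple game is weighted if there are weights $w_j\ge0$ and a quota $q>0$ such that exactly the coalitions of total weight at least $q$ win. After averaging and a small perturbation, the weights can be taken positive and constant on each class. They then decrease strictly from class to class. Conversely, a game in $\mathcal{C}(\hn)$ given by any affine inequality on $X(\hn)$ is weighted: by monotonicity it does not depend on a coordinate with negative weight.

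\begin{definition}
For a type composition $\hn$ let $C(\hn)=|\mathcal{C}(\hn)|$, let $W(\hn)$ be the number of weighted games in $\mathcal{C}(\hn)$, and call $\rho(\hn)=W(\hn)/C(\hn)$ the \emph{share}. Let $d(u,v)$ be the fraction of the $2^n$ coalitions on which $u$ and $v$ differ, and put
$$
\delta(v)=\min_{u\text{ weighted}}d(u,v),\qquad \delta(\hn)=\max_{v\in\mathcal{C}(\hn)}\delta(v).
$$
\end{definition}

The minimum runs over all weighted games on $N$, whatever their classes. A type composition is weighted if and only if $\rho(\hn)=1$, or equivalently $\delta(\hn)=0$.

A \emph{certificate of length $p$} consists of $p$ winning and $p$ losing vectors, with repetitions allowed, that have the same sum. A complete simple game is non-weighted if and only if the convex hulls of its winning and its losing vectors meet, that is, if and only if it has a certificate; see \cite{tz} and \cite[Section 3]{kt14}.

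\begin{example}
The non-weighted game with $\hn=(2,4)$ in \cite{kt14} has, for $i=1$, the heights $2,2,2,1,0$ and the profile $0,0,0,1,2$. A certificate is $(2,0)+(0,4)=(1,2)+(1,2)$.
\end{example}

Certificates also bound the distance. In the next lemma, vectors may refer to any partition of $N$ into blocks, and a vector is winning (losing) if all its coalitions are.

\begin{lemma}\label{lemma_cert}
Suppose that a simple game $v$ has $M$ certificates of length $p$, no two of which share a vector. If each of their vectors represents at least a fraction $\mu$ of all coalitions, then $\delta(v)\ge M\mu/(2p)$.
\end{lemma}
\begin{proof}
Fix a certificate. Realize its winning vectors one after another by taking the required agents of each block in cyclic order. Do the same for the losing vectors, starting from the same agents. Every agent then lies in equally many winning and losing coalitions. This remains true after a uniformly random block-preserving permutation, so a weighted game $u$ always differs from $v$ on one of the $2p$ permuted coalitions. Each of these is uniformly distributed among the coalitions with its vector. Hence, for some vector of the certificate, $u$ errs on at least a fraction $1/(2p)$ of its coalitions. Now sum over the certificates.
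\end{proof}

In \cite[Lemma 2]{kt14} one non-weighted game is extended to larger class sizes. We need a version that produces many extensions.

\begin{lemma}\label{lemma_stretch}
Let $\hn'$ arise from $\hn$ by replacing $L=n_i$ with $L'$, and put $D=L'+3$. Let $v'\in\mathcal{C}(\hn')$ have height function $f'$. Let $h:\alpha\to\{0,\dots,\lfloor L/D\rfloor-1\}$ be strictly decreasing along a fixed linear extension of $\preceq$. Then
$$
f(a,b)=f'(a,b)+1+Dh(a)
$$
is the height function of a game $v\in\mathcal{C}(\hn)$, and different pairs $(v',h)$ give different games. If $A=i$, then $(a,x,b)\mapsto(a,x+1+Dh(a),b)$ maps certificates of $v'$ to certificates of $v$.
\end{lemma}
\begin{proof}
We have $1\le f'+1\le D-1$. So $1\le f\le L$, and $f(a,b)-f(a',b)\ge2$ for $a\prec a'$. The profiles are those of $v'$, and Lemma~\ref{lemma_profiles} applies. Division by $D$ with remainder recovers $h$ and $f'$. The stated map preserves winning and losing. If $A=i$, then $\alpha$ is a point or $\{0,1\}$, so the map is affine.
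\end{proof}

There are $\binom{\lfloor L/D\rfloor}{A}$ choices for $h$.

\section{\uppercase{The share of weighted games}}

\begin{theorem}\label{thm_share}
\textup{(a)} For all sufficiently large $k$, the unique type composition of tail length $k$ with the largest share is $(1,1,k)$, and
$$
\rho(1,1,k)=\frac{10}{k}+O(k^{-2}).
$$

\textup{(b)} Every type composition of tail length $k$ has $\rho(\hn)\ge(4k+8)^{-2}\,2^{-2^{k+1}}$. For large $k$, the all-ones composition of $k+2$ has share at most $2^{-2^k/k^4}$.

\textup{(c)} There is an absolute constant $\varepsilon>0$ such that every non-weighted type composition has $\rho(\hn)\le1-\varepsilon$.
\end{theorem}

\begin{corollary}
Along a sequence of type compositions, $\rho\to0$ if and only if $k\to\infty$, and $\rho\to1$ if and only if all but finitely many terms are weighted.
\end{corollary}

The first two steps reduce part (a) to finitely many $i\star$ families, which are treated in Step~3. Parts (b) and (c) follow in Step~4.

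\subsection{Step 1: Few Weighted Games}
We adapt the argument of \cite{chow} to height functions.

\begin{lemma}\label{lemma_chow}
For $t\ge2$ and any choice of $i$ we have $W(\hn)\le L^iP^{3t}$.
\end{lemma}
\begin{proof}
Write $y=(a,b)$ and scale the weight of class $N_i$ to $1$. The height function of a weighted game is then $f=\psi\circ\ell$, where $\ell$ is affine in $y$ and
$$
\psi(z)=\min\{L+1,\max\{0,\lceil z\rceil\}\}.
$$
Consider the $t$ integers $M_0=\sum_yf(y)$ and $M_j=\sum_y(n_j-2y_j)f(y)$ for $j\ne i$. If $f'=\psi\circ\ell'$ gives the same integers, then $\sum_y(f-f')(\ell-\ell')=0$. As $\psi$ is non-decreasing, each term is non-negative, and it is positive where $f\ne f'$. So these integers determine $f$ among weighted games.

Since $P\ge2$, there are at most $(L+1)P+1\le LP^3$ values of $M_0$. For $M_j$, pair each $y$ having $y_j<n_j/2$ with the vector $y^*$ obtained by replacing $y_j$ with $n_j-y_j$. Then $M_j$ is a sum of at most $P/2$ terms $(n_j-2y_j)(f(y)-f(y^*))$. Both factors are non-negative and the first is less than $P$. The second is at most $2L$, and for $j>i$ it is less than $P$ by (\ref{eq_lip}). Thus $M_j$ has at most $LP^3$ values for $j<i$ and at most $P^3$ values for $j>i$.
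\end{proof}

\subsection{Step 2: Many Complete Simple Games}

\begin{lemma}\label{lemma_many}
Let $\hn$ be a vector of positive integers with largest entry $L=n_i$. If $r\ge100$, then
$$
\log_2|\mathcal{C}(\hn)|\ge\frac r8-1+\frac{P}{(r+1)^4}.
$$
In particular, $|\mathcal{C}(\hn)|\ge2^{P^{1/6}}$ whenever $P$ exceeds an absolute constant.
\end{lemma}
\begin{proof}
The class of agent $\lceil n/2\rceil$ has at most $n/2$ agents on either side and at least $r$ on both sides together. So there is an index $\nu$ such that $m=n_1+\dots+n_\nu$ and $m'=n-m$ are both at least $r/2$. One of them is at most $r$. For $d\in\mathbb{Z}$ put
$$
Y_d=\bigl\{x\in X(\hn)\mid\sigma_\nu(x)=\lfloor m/2\rfloor+d,\ \ |x|-\sigma_\nu(x)=\lfloor m'/2\rfloor-2d\bigr\}.
$$
As $d$ grows, $\sigma_\nu$ increases and $\sigma_t$ decreases. Hence vectors in different sets $Y_d$ are incomparable. We build an antichain from three parts.

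First, for $c=1,2,3$ choose a $c$-pattern on $N$ that lies in $Y_c$. Since $m,m'\ge50$, it can be composed of $c$-patterns on the first $m$ and the last $m'$ agents.

Second, choose one vector from each $Y_d$ with $-r/8\le d<0$. These sets are non-empty, and there are at least $r/8-1$ of them.

Third, consider $Y_0$. Products of polynomials $1+z+\dots+z^{n_j}$ have symmetric unimodal coefficients, so
$$
|Y_0|\ge\frac{(L+1)P}{(m+1)(m'+1)}\ge\frac{(L+1)P}{(r+1)(n+1)}\ge\frac{P}{(r+1)^2}.
$$
On $Y_0$ the size is constant, so each $\sigma_j$ with $j<t$ ranges over an interval of length at most $r$. As $t-1\le r$, the sum $\sum_j\sigma_j$ takes at most $(r+1)^2$ values on $Y_0$. Distinct vectors with the same sum are incomparable. Choose at least $P/(r+1)^4$ such vectors.

The three patterns together with any subset of the other chosen vectors are the minimal winning vectors of a $\preceq$-monotone function. It separates at every $j<t$ because the patterns are minimal. Theorem~\ref{thm_cf} gives the first claim. For the second, use $r\ge\log_2P$ and distinguish whether $r+1\ge P^{1/5}$ or not.
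\end{proof}

\begin{lemma}\label{lemma_largeP}
There is an absolute constant $P_0$ such that $k\rho(\hn)\le1$ whenever $N_i$ is a largest class and $P\ge P_0$.
\end{lemma}
\begin{proof}
Put $\gamma=\min\{A,i+1\}$. We claim that $C(\hn)\ge(L/P^4)^\gamma\,2^{P^{1/6}}$ for large $P$. For $L\le P^4$ this follows from Lemma~\ref{lemma_many}. Otherwise use Lemma~\ref{lemma_stretch} with $L'=P$. The $i$th entry of $\hn'$ is still the largest, so there are at least $2^{P^{1/6}}$ choices for $v'$. The number of choices for $h$ is at least
$$
\left(\frac{\lfloor L/(P+3)\rfloor}{A}\right)^{A}\ge\left(\frac{L}{P^4}\right)^{A}\ge\left(\frac{L}{P^4}\right)^{\gamma}.
$$
This proves the claim, and Lemma~\ref{lemma_chow} gives $\rho(\hn)\le L^{i-\gamma}P^{7t+4}\,2^{-P^{1/6}}$. If $\gamma=i$, then $k\le r<P$. If $\gamma=i+1$, then $k\le L+r\le LP$. In both cases $k\rho(\hn)\le P^{7t+5}\,2^{-P^{1/6}}$, which tends to $0$ as $P\to\infty$ because $t\le1+\log_2P$.
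\end{proof}

\subsection{Step 3: One Large Class in the Tail}

\begin{lemma}\label{lemma_family}
We have $\rho(1,1,L)=10/L+O(L^{-2})$. In every other $i\star$ family with $A>i$ that contains a type composition, $\limsup_{L\to\infty}L\rho(\hn)<10$.
\end{lemma}
\begin{proof}
Implied constants may depend on the family. Let $E\ge1$ be the number of separating tuples. Let $H$ take values in $\{r+1,\dots,L\}$ and decrease in steps of at least $r+2$ along a linear extension of $\alpha$. Lemma~\ref{lemma_profiles}(b) applies to every such $H$ and every separating tuple, so
\begin{equation}\label{eq_lower}
C(\hn)\ge EL^A/A!-O(L^{A-1}).
\end{equation}
If $A\ge i+2$, Lemma~\ref{lemma_chow} now gives $\rho(\hn)=O(L^{-2})$. Two prefixes remain.

\emph{Prefix $(1,1)$.} Here $\alpha$ is the chain $00\prec01\prec10\prec11$. Denote the values of $H$ along it by $H_0\ge H_1\ge H_2\ge H_3$. For a weighted game we have $H_j=\psi(\ell_j)$ with reals satisfying $\ell_0+\ell_3=\ell_1+\ell_2$. Only $O(L^2)$ sequences have two or more entries in $\{0,L+1\}$. For the others, such reals exist if and only if one of the following holds:
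\begin{itemize}
\item[(I)] $H_0\le L$, $H_3\ge1$, and $|H_0+H_3-H_1-H_2|\le1$;
\item[(II)] $H_3=0$ and $H_1+H_2\le H_0+1$;
\item[(III)] $H_0=L+1$ and $H_1+H_2\ge L+H_3$.
\end{itemize}
Indeed, $\psi^{-1}(H_j)$ is $(H_j-1,H_j]$, except that $\psi^{-1}(0)=(-\infty,0]$ and $\psi^{-1}(L+1)=(L,\infty)$.

We count up to errors $O(L^2)$. There are $L^3/6$ triples $L\ge H_0\ge H_1\ge H_2\ge1$, and half of them satisfy $H_1+H_2>H_0$. These extend in three ways to a sequence of kind (I), and the other half give the sequences of kind (II). The map $H_j\mapsto L+1-H_{3-j}$ exchanges (II) and (III). So the three kinds contribute $3L^3/12$, $L^3/12$, and $L^3/12$ sequences.

If $t=3$, a game is determined by $H$, so $C(\hn)=L^4/24+O(L^3)$. All but $O(L^2)$ of the sequences just counted decrease in steps of at least $2$, and these belong to $\mathcal{C}(1,1,L)$ by Lemma~\ref{lemma_profiles}(b). Hence $W(\hn)=5L^3/12+O(L^2)$, which is the first claim.

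If $t>3$, then in case (II) the profile $\phi_{11}$ must vanish, since heights are non-negative. But some separating tuple has $\phi_{11}\ne0$. To find one, start from any separating tuple. If it contains a non-zero profile, permute its entries, and otherwise replace $\phi_{11}$ by $b\mapsto|b|$. Therefore $W(\hn)\le(5E-1)L^3/12+O(L^2)$, and (\ref{eq_lower}) gives $\limsup L\rho(\hn)\le10-2/E$.

\emph{Prefix $(2)$.} The same case distinction applies with the two middle entries identified. Up to errors $O(L)$ there are $L^2/2$ pairs $H_0\ge H_1$, and half of them satisfy $2H_1>H_0$. Thus $W(\hn)\le5EL^2/4+O(L)$, and (\ref{eq_lower}) gives $\limsup L\rho(\hn)\le15/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_share}(a)]
Let $N_i$ be a largest class. If $P\ge P_0$, then $k\rho(\hn)\le1$. The type compositions with $P<P_0$ lie in finitely many $i\star$ families. In those with $A=i$ we have $k<P_0$. In the others $k=L+O(1)$, and Lemma~\ref{lemma_family} applies.
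\end{proof}

\subsection{Step 4: Tails of Given Length}
In this step $N_i$ is the class of agent $2$, so $A=i\le2$ and $P\le2^{k+1}$. We use the theorem of \cite{fmp} that every type composition attained by a complete simple game is attained by a weighted game.

\begin{proof}[Proof of Theorem~\ref{thm_share}(b)]
Take a weighted game in $\mathcal{C}(\hn)$ with positive class weights, and write its winning condition as $x\ge\ell(a,b)$ with $\ell$ affine. The weights of the tail classes are decreasing and lie in $(0,1)$. So the functions $\phi_a(b)=\lceil\ell(a,0)\rceil-\lceil\ell(a,b)\rceil$ are profiles, with values at most $k$. They form a separating tuple by the argument of Lemma~\ref{lemma_profiles}(a).

Let the values $H(a)$ be strictly decreasing multiples of $k+2$ in $\{1,\dots,L\}$. By Lemma~\ref{lemma_profiles}(b), $H(a)-\phi_a(b)$ is the height function of a game in $\mathcal{C}(\hn)$. It differs from $\lceil\ell\rceil$ by an integer-valued function of $a$, which is affine since $A\le2$. So the game is weighted. With $M=\lfloor L/(k+2)\rfloor$ we get
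$$
W(\hn)\ge\max\left\{1,\binom MA\right\}\ge\left(\frac{M+2}{4}\right)^A\ge\left(\frac{L+2}{4k+8}\right)^A,
$$
and (\ref{eq_upper}) gives the lower bound.

The all-ones composition has $L=1$, $r=k+1$, $t=k+2$, and $P=2^{k+1}$. For large $k$, Lemmas~\ref{lemma_chow} and \ref{lemma_many} give
$$
\log_2\rho\le3(k+1)(k+2)-2^{k+1}/(k+2)^4\le-2^k/k^4.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_share}(c)]
By part (a) there is a constant $k_1$ such that $\rho\le1/2$ for $k\ge k_1$. The type compositions with $k<k_1$ lie in finitely many $i\star$ families with $A=i$. In each family that has a non-weighted game, fix one such game $v'$. Lemma~\ref{lemma_stretch} and (\ref{eq_upper}) give
$$
1-\rho(\hn)\ge\binom{\lfloor L/D\rfloor}{A}(L+2)^{-A}\,2^{-P},
$$
and the right side has a positive limit as $L\to\infty$. This leaves finitely many non-weighted type compositions, each with $\rho<1$.
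\end{proof}

\section{\uppercase{The distance from weighted games}}

\begin{theorem}\label{thm_dist}
\textup{(a)} There are absolute constants $c_1,c_2>0$ such that every non-weighted type composition with $n$ agents and tail length $k$ satisfies
$$
c_1\sqrt{k/n}\le\delta(\hn)\le c_2\sqrt{k/n}.
$$

\textup{(b)} Along any sequence of type compositions with $k\to\infty$ and $k/n\to0$,
$$
\delta(\hn)\le\left(\frac1{2\pi}+o(1)\right)\sqrt{k/n},
$$
and equality holds if $n_1=1$ throughout.
\end{theorem}

For instance, all games in the family $(1,\star)$ are weighted, while $(2,\star)$ contains arbitrarily large games at a distance bounded away from $0$. In the range of part (b), almost no game is weighted, but every game is close to a weighted one. The equality in part (b) is proved in the appendix.

\subsection{Step 1: A Weighted Approximation}
Let $B$ be binomially distributed with parameters $k$ and $1/2$. The vertex isoperimetric inequality of \cite{harper} implies the following for integers $p,d\ge0$. If a subset of $\{0,1\}^k$ has uniform measure at least $\Pr(B\le p)$, then the points within Hamming distance $d$ of it have measure at least $\Pr(B\le p+d)$.

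\begin{lemma}\label{lemma_approx}
If $L$ is the size of the class of agent $2$, then
$$
\delta(\hn)\le\frac{\E|B-k/2|+3}{\sqrt{2\pi L}}.
$$
If $k=0$, then $\delta(\hn)=0$.
\end{lemma}
\begin{proof}
Let $f$ be the height function of $v\in\mathcal{C}(\hn)$ for that class, regarded as a function of $a$ and a subset $T$ of the tail. Put $G_a(T)=2f(a,T)+|T|$, so that $v=1$ if and only if $2x+|T|\ge G_a(T)$. By (\ref{eq_lip}), adding an agent to $T$ changes $G_a$ by $\pm1$. Let $q_a$ be the smallest median of $G_a$ for uniform $T$, and let $u=1$ if and only if $2x+|T|\ge q_a$.

If $n_1=1$, then $G_1\le G_0$, and agent $1$ receives the weight $q_0-q_1\ge0$. So $u$ is a weighted game unless it is constant. In that case, changing its value at $\emptyset$ or $N$ gives a weighted game that is closer to $v$. Thus $\delta(v)\le d(u,v)$. For $k=0$ we have $u=v$.

Let $k\ge1$ and $p=\lfloor(k-1)/2\rfloor$. Harper's inequality for the sets $\{G_a\le q_a\}$ and $\{G_a\ge q_a\}$ gives $\Pr(|G_a-q_a|>d)\le2\Pr(B>p+d)$. Summing over $d\ge0$, we obtain
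$$
\E|G_a-q_a|\le2\,\E\max\{B-p,0\}\le\E|B-k/2|+2.
$$
For given $a$ and $T$, the functions $u$ and $v$ differ for at most $(|G_a(T)-q_a|+1)/2$ values of $x$. Each value has probability $2^{-L}\binom Lx\le\sqrt{2/(\pi L)}$.
\end{proof}

We have $\E|B-k/2|\le\sqrt k/2$, and $\E|B-k/2|\sim\sqrt{k/(2\pi)}$ as $k\to\infty$. Since $L+k\le n\le L+k+1$, both upper bounds of Theorem~\ref{thm_dist} follow. (If $L<k$, then $k\ge n/2$ and the bound in part (a) is trivial.)

\subsection{Step 2: Long Tails}

\begin{lemma}\label{lemma_long}
There are absolute constants $k_2$ and $c_3>0$ such that $\delta(\hn)\ge c_3\sqrt{k/n}$ whenever $k\ge k_2$.
\end{lemma}
\begin{proof}
Let $m=n-k\ge2$ and $K=\lfloor\sqrt k\rfloor$. For a coalition with $\lfloor m/2\rfloor+x$ agents in the head and $\lfloor k/2\rfloor+s$ agents in the tail, put $z=s+2x$. Let $J(x)=2K+2$ for $x<0$ and $J(x)=0$ for $x\ge0$. The coalition wins if $z>J(x)$ and loses if $z<J(x)$.

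We use the ties $z=J(x)$ to obtain the correct classes. For $c\in\{1,2,3\}$ and $x=c-2$, fix a $c$-pattern $b^c$ on the tail of size $\lfloor k/2\rfloor+J(x)-2x$. It exists for large $k$. A tie with $x=c-2$ wins if its tail vector is $\succeq b^c$; when $n_1=1$ and $x=0$, we also require agent $1$ to be present. All other ties lose.

A shift inside the head or inside the tail keeps $x$ and $z$ and respects the tie rule. The shift from the tail to the head and the $t$-shift increase $z-J(x)$ by at least $1$. So the resulting function $v$ is monotone. It separates inside the tail because of the patterns. If $n_1=1$, it separates at $1$ because of the ties with $x=0$, as $1\le\lfloor m/2\rfloor\le m-1$. It separates between head and tail because such a shift leads from the losing position $(x,z)=(-1,0)$ to the winning position $(0,1)$. Hence $v\in\mathcal{C}(\hn)$.

Now take head and tail as the two blocks of Lemma~\ref{lemma_cert}, and put $R=\lceil\frac13\sqrt{\min\{m,k\}}\rceil$. For $0\le x<R$ and $1\le z\le K$, the position $(x,z)$ wins and is the midpoint of the losing positions
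$$
(x+R,\,z-K-1)\quad\text{and}\quad(x-R,\,z+K+1).
$$
None of these is a tie. Their head counts lie between $0$ and $m$, since $2R-1\le\lfloor m/2\rfloor$ for all $m\ge2$, and they are within $2\sqrt m$ of $\lfloor m/2\rfloor$. Their tail counts are within $7\sqrt k$ of $\lfloor k/2\rfloor$, and so are feasible for large $k$. By Stirling's formula, each position represents a fraction $\Omega(1/\sqrt{mk})$ of the coalitions. We have found $RK$ certificates of length $2$ without common vectors, so
$$
\delta(v)=\Omega\bigl(RK/\sqrt{mk}\bigr)=\Omega\bigl(\sqrt{\min\{1,k/m\}}\bigr)=\Omega\bigl(\sqrt{k/n}\bigr),
$$
with absolute constants.
\end{proof}

\subsection{Step 3: Short Tails}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_dist}(a)]
By Lemma~\ref{lemma_long} we may assume $k<k_2$. This leaves finitely many $i\star$ families with $A=i$. In each family that has a non-weighted game, fix one such game $v'$ and a certificate for it. For large $L$, apply Lemma~\ref{lemma_stretch} with the values of $h$ taken from $\lfloor L/(2D)\rfloor$ and $\lfloor L/(2D)\rfloor+1$. The resulting game has a certificate of fixed length whose vectors have $i$th coordinate $L/2+O(1)$. Each represents a fraction $\Omega(1/\sqrt L)$ of the coalitions, so Lemma~\ref{lemma_cert} gives $\delta(\hn)=\Omega(1/\sqrt n)$. The finitely many remaining non-weighted type compositions have $\delta>0$.
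\end{proof}

\section*{\uppercase{Appendix}}

\subsection*{The Constant $1/(2\pi)$}
We prove the lower bound in Theorem~\ref{thm_dist}(b). The difficulty is that the nearest weighted game may give different weights to equivalent agents. Let $\xi$ be uniform on $\{-1,1\}^L$, let $w\ge0$ satisfy $\|w\|_2=1$, and let $\Phi$ be the standard normal distribution function. We use two known facts.
\begin{itemize}
\item The Berry--Esseen theorem: $\Pr(w\cdot\xi<\tau)=\Phi(\tau)+O(\sum_jw_j^3)$, uniformly in $\tau$.
\item The influence of a coordinate on a set is the probability that flipping it changes membership. If the halfspace $\{w\cdot\xi\ge\tau\}$ has measure between $1/4$ and $3/4$, its largest influence is $\Omega(\|w\|_\infty)$. This is due to \cite{mors}; see \cite[Theorem 1.4]{kk} for a sharp form.
\end{itemize}

\emph{The game.} Let $n_1=1$, $i=2$, and $\eta=\sqrt{k/L}$. Then $\eta\sim\sqrt{k/n}\to0$ and $L^{-1/2}=o(\eta)$. Choose integers $K$ with $K/\sqrt k\to\infty$ and $K/\sqrt L\to0$. Let $g(b)$ be $|b|-\lfloor k/2\rfloor$, truncated to $[-K,K]$. For $c=1,2,3$ choose a $c$-pattern $b^c$ on the tail of size $\lfloor k/2\rfloor+2c$. Let $\zeta(b)$ be the number of indices $c$ with $|b|>|b^c|$ or $b\succeq b^c$.

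The sizes of the patterns differ by at least $2$, so adding one agent increases $\zeta$ by at most $1$. Thus $\zeta$ is a profile. It separates at every $2<j<t$, and $\zeta(0)=\zeta(e_3)$. Also $g-g(0)$ is a profile. By Lemma~\ref{lemma_profiles}(b),
$$
f(0,b)=\lfloor L/2\rfloor+K+5-\zeta(b),\qquad f(1,b)=\lfloor L/2\rfloor-g(b)
$$
is the height function of a game $v\in\mathcal{C}(\hn)$. Encode the votes in $N_2$ by $\xi$, and put $\bar w=(1,\dots,1)/\sqrt L$. Given the vote $a$ of agent $1$ and the set $T$ of supporters in the tail, $v=1$ if and only if
$$
\bar w\cdot\xi\ge\theta_a(T):=(2f(a,T)-L)/\sqrt L.
$$
Here $\theta_a(T)=o(1)$ uniformly.

\emph{The nearest weighted game.} Let $u$ be weighted with $d(u,v)=\delta(v)$, which is $O(\eta)$ by Lemma~\ref{lemma_approx}. Some agent of $N_2$ has positive weight, since otherwise $d(u,v)\ge1/2-o(1)$. After scaling, $u=1$ if and only if $w\cdot\xi\ge\tau_a-\lambda(T)$, where $w\ge0$, $\|w\|_2=1$, and $\lambda$ does not depend on $a$.

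Fix a pair $(a,T)$ for which the two halfspaces in $\xi$ differ with probability $O(\eta)$. The halfspace of $v$ has measure $1/2+o(1)$ and influences $O(L^{-1/2})$. So the halfspace of $u$ has measure $1/2+o(1)$ and influences $O(\eta)$. The second fact gives $\|w\|_\infty=O(\eta)$, and the first then shows that its threshold is $o(1)$.

Moreover $w\cdot\bar w\to1$. Otherwise, along a subsequence, the central limit theorem would make $(w\cdot\xi,\bar w\cdot\xi)$ converge to a normal pair with correlation less than $1$. The two halfspaces would then differ with probability bounded away from $0$. Hence $\|w-\bar w\|_2\to0$, and
$$
\sum_jw_j^3\le4L^{-1/2}+4\|w-\bar w\|_\infty\|w-\bar w\|_2^2=o(\eta).
$$

\emph{The distance.} Now let $T$ be uniformly random and put $\Delta_a=\tau_a-\lambda(T)-\theta_a(T)$. Two sets differ on at least the difference of their measures, so the Berry--Esseen theorem gives
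$$
d(u,v)\ge\frac12\sum_{a=0}^1\E\,\bigl|\Phi(\theta_a+\Delta_a)-\Phi(\theta_a)\bigr|-o(\eta).
$$
Fix $M>0$. Since $\theta_a$ and $M\eta$ tend to $0$, each absolute value is at least $(1-o(1))\min\{|\Delta_a|,M\eta\}/\sqrt{2\pi}$. The two minima add up to at least $\min\{|\Delta_1-\Delta_0|,M\eta\}$. In this difference $\lambda(T)$ cancels:
$$
\Delta_1-\Delta_0=\eta(\kappa+V),\qquad V=2\bigl(g(T)-\zeta(T)\bigr)/\sqrt k,
$$
where $\kappa$ does not depend on $T$.

The variable $V$ converges in distribution to a standard normal variable $Z$. The functions $y\mapsto\min\{|\kappa+y|,M\}$ are uniformly bounded and $1$-Lipschitz, so their expectations converge uniformly in $\kappa$. Also $\Pr(|\kappa+Z|>y)\ge\Pr(|Z|>y)$ for all $y\ge0$. Therefore
$$
\liminf\frac{d(u,v)}{\eta}\ge\frac{\E\min\{|Z|,M\}}{2\sqrt{2\pi}}.
$$
As $M\to\infty$, the right side tends to $\sqrt{2/\pi}/(2\sqrt{2\pi})=1/(2\pi)$. This completes the proof of Theorem~\ref{thm_dist}.\qed

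\subsection*{Open Problems}
We have not computed $\varepsilon$, $c_1$, or the point from which Theorem~\ref{thm_share}(a) holds. It would be interesting to know the supremum of the shares below $1$, and whether it is attained. For $n_1\ge2$, one can also ask for the exact constant in Theorem~\ref{thm_dist}(b), which may depend on how the tail is divided into classes.

\begin{thebibliography}{Kurz and Tautenhahn, 2014}

\bibitem[Carreras and Freixas, 1996]{cf}
Carreras, F. and Freixas, J. (1996). Complete simple games. \emph{Mathematical Social Sciences}, 32(2):139--155.

\bibitem[Chow, 1961]{chow}
Chow, C.~K. (1961). On the characterization of threshold functions. In \emph{Proceedings of the Symposium on Switching Circuit Theory and Logical Design}, pages 34--38.

\bibitem[Einy and Haimanko, 2026]{eh}
Einy, E. and Haimanko, O. (2026). Large player classes and approximately weighted voting. arXiv:2610.08968.

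\bibitem[Freixas and Kurz, 2014a]{fk14a}
Freixas, J. and Kurz, S. (2014a). On $\alpha$-roughly weighted games. \emph{International Journal of Game Theory}, 43:659--692.

\bibitem[Freixas and Kurz, 2014b]{fk14b}
Freixas, J. and Kurz, S. (2014b). On minimum integer representations of weighted games. \emph{Mathematical Social Sciences}, 67:9--22.

\bibitem[Friedman et al., 2006]{fmp}
Friedman, J., McGrath, L., and Parker, C. (2006). Achievable hierarchies in voting games. \emph{Theory and Decision}, 61:305--318.

\bibitem[Harper, 1966]{harper}
Harper, L.~H. (1966). Optimal numberings and isoperimetric problems on graphs. \emph{Journal of Combinatorial Theory}, 1:385--393.

\bibitem[Keller and Klein, 2019]{kk}
Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}. arXiv:1710.07429.

\bibitem[Kurz, 2020]{kurz}
Kurz, S. (2020). A note on the growth of the dimension in complete simple games. arXiv:2006.05193.

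\bibitem[Kurz and Tautenhahn, 2013]{kt13}
Kurz, S. and Tautenhahn, N. (2013). On Dedekind's problem for complete simple games. \emph{International Journal of Game Theory}, 42(2):411--437.

\bibitem[Kurz and Tautenhahn, 2014]{kt14}
Kurz, S. and Tautenhahn, N. (2014). Classes of complete simple games that are all weighted. In \emph{Proceedings of ICORES 2014}, pages 288--293. arXiv:1401.1330.

\bibitem[Matulef et al., 2010]{mors}
Matulef, K., O'Donnell, R., Rubinfeld, R., and Servedio, R.~A. (2010). Testing halfspaces. \emph{SIAM Journal on Computing}, 39(5):2004--2047.

\bibitem[May, 1952]{may}
May, K.~O. (1952). A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica}, 20(4):680--684.

\bibitem[Taylor and Zwicker, 1999]{tz}
Taylor, A.~D. and Zwicker, W.~S. (1999). \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press.

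\end{thebibliography}

\end{document}
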